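\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\st}{\,:\,}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\lip}{\mathrm{Lip}}
\newcommand{\Lp}{\mathrm{L}}
\newcommand{\Wp}{\mathrm{W}}
\newcommand{\Cs}{\mathrm{C}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
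\newcommand{\calS}{\mathcal{S}}
\renewcommand{\div}{\operatorname{div}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{The Spectrum of the $p$-Laplacian as $p\to\infty$:\\ Stationary Transport, Stressed Packings,\\ and Gaps in Piecewise Smooth Planar Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article we study the entire Dirichlet spectrum of the $p$-Laplacian, including eigenvalues which are not of minimax type, as $p\to\infty$. Let $\Sigma_\infty$ be the set of all finite limits of $p$-th roots of eigenvalues. On any bounded domain in $\R^n$ we show that the corresponding fluxes converge, along a subsequence, to an optimal transport flow which is also in mechanical equilibrium. Hence every element of $\Sigma_\infty$ is the reciprocal radius of a possibly infinite signed ball packing with an equilibrium stress. Our main result is a Sard theorem for such packings in planar Lipschitz domains: $\Sigma_\infty$ has Hausdorff dimension zero if the boundary is piecewise $\Cs^\infty$, is countable if it is piecewise analytic, and is locally finite for every triangle. On these domains every interval therefore contains a subinterval which, for all large $p$, contains no $p$-th root of an eigenvalue. Conversely, finite packings which are saturated and jammed in a nondegenerate way do produce eigenvalues. For the unit square we prove that the set of all roots in $[0,4]$ converges to $\{2+2k/\sqrt{k^2+1}\st k=0,1,2,\dots\}\cup\{4\}$.
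\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation and Main Contributions}

Very little is known about the spectrum of the $p$-Laplacian above its second eigenvalue. Minimax methods produce infinitely many eigenvalues, but they cannot show that a given number is \emph{not} an eigenvalue. In this paper we use the limit $p\to\infty$ to locate all eigenvalues at once.

Let $\Omega\subset\R^n$ be a bounded domain, let $d_\Omega:=\dist(\cdot,\R^n\setminus\Omega)$, and let $r_\Omega:=\max d_\Omega$. For $1<p<\infty$ we denote by $\Sigma_p$ the set of all $\lambda>0$ for which
\begin{align}\label{eq:p}
 \lambda^p|u|^{p-2}u=-\div(|\nabla u|^{p-2}\nabla u)
\end{align}
has a weak solution $u\in\Wp^{1,p}_0(\Omega)\setminus\{0\}$. Thus $\Sigma_p$ is the set of critical values of the Rayleigh quotient $R^p(u):=\norm{\nabla u}_{\Lp^p}/\norm{u}_{\Lp^p}$. Our subject is the \emph{limit spectrum}, the closed set
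\begin{align}\label{eq:limit}
 \Sigma_\infty:=\{\lambda\in\R\st \lambda_k\to\lambda\text{ for some }p_k\to\infty\text{ and }\lambda_k\in\Sigma_{p_k}\}.
\end{align}

Bungert and Korolev \cite{BK} studied the case $p=\infty$ directly. They characterized all stationary points of $\norm{\nabla u}_{\Lp^\infty}/\norm{u}_\infty$, that is, all nonzero solutions of
\begin{align}\label{eq:infty}
 \lambda\Phi(u)\cap\partial J^\infty(u)\neq\emptyset,
\end{align}
where $\Phi$ is the duality map of $\Cs_0(\Omega)$ and $J^\infty(u)=\norm{\nabla u}_{\Lp^\infty}$. The elements of $\partial J^\infty(u)$ are of the form $-\div\sigma$ with a vector measure $\sigma$ of mass one, called a \emph{calibration}, and for minimizers they are related to optimal transport. In their outlook, Bungert and Korolev suggest that the calibrations obtained from $p$-ground states have a minimality property which other calibrations lack.

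Some additional property is needed if one wants to learn anything about $\Sigma_\infty$, because \emph{every} $\lambda\geq1/r_\Omega$ is an eigenvalue of \eqref{eq:infty}. Indeed, if $d_\Omega(a)=1/\lambda$ and $u=(1/\lambda-|\cdot-a|)_+$, then $\delta_a\in\Phi(u)$ and $\lambda\delta_a\in\partial J^\infty(u)$. This leads to two questions:
\begin{enumerate}
 \item What distinguishes the calibrations that are limits of $p$-Laplacian fluxes?
 \item How much of the half-line $[1/r_\Omega,\infty)$ belongs to $\Sigma_\infty$?
\end{enumerate}
We show that the transport rays of a limit calibration, viewed as struts under compression, are in equilibrium. In a piecewise smooth planar domain this excludes all $\lambda$ outside a set of dimension zero.

The \textbf{main contributions} of the paper are these:
\begin{itemize}
 \item On every bounded domain in $\R^n$, a limit calibration comes from a transport plan whose cost cannot be lowered by any displacement that fixes $\partial\Omega$ (Theorem~\ref{thm:stress}). This is a minimality property of the kind suggested in \cite{BK}, and it holds for higher eigenfunctions as well.
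 \item For planar Lipschitz domains, $\Sigma_\infty$ has Hausdorff dimension zero if the boundary is piecewise $\Cs^\infty$, and it is countable if the boundary is piecewise analytic. For polygons it can accumulate only at explicit values. This is our main result, Theorem~\ref{thm:main}. It gives spectral gaps at every height for large $p$, with no genericity assumption on the domain.
 \item We prove a partial converse in every dimension: a regularly jammed and saturated finite packing of radius $r$ forces $\dist(1/r,\Sigma_p)\to0$ (Theorem~\ref{thm:converse}).
 \item For the unit square we determine the limit of $\Sigma_p\cap[0,4]$ (Theorem~\ref{thm:square}). It is the sequence
 \[
  2,\quad 2+\tfrac{2}{\sqrt2},\quad 2+\tfrac4{\sqrt5},\quad 2+\tfrac6{\sqrt{10}},\quad\dots
 \]
 together with its limit $4$. In particular, $\Sigma_\infty$ need not be discrete.
\end{itemize}
These results are asymptotic. We do not prove that $\Sigma_p$ is discrete for any fixed $p$.

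Section~\ref{sec:known} reviews earlier work, and Sections~\ref{sec:tools} and~\ref{sec:packings} introduce our tools. Section~\ref{sec:main} states the main results and then proves them. Section~\ref{sec:jammed} contains the converse, Section~\ref{sec:square} treats the square, and Section~\ref{sec:outlook} lists open questions.

\subsection{Known Parts of the Spectrum}\label{sec:known}

The set $\Sigma_p$ is closed, its minimum is isolated, and it contains the Ljusternik--Schnirelmann (LS) values
\[
 \lambda_{j,p}:=\inf\Big\{\max_KR^p\st K\subset\Wp^{1,p}_0(\Omega)\setminus\{0\}\text{ compact, symmetric, of genus}\geq j\Big\},
\]
see \cite{Lin}. Juutinen, Lindqvist and Manfredi \cite{JLM} proved that $\lambda_{1,p}\to1/r_\Omega$. Juutinen and Lindqvist \cite{JL} proved that $1/\lambda_{2,p}$ tends to the largest common radius of two disjoint balls in $\Omega$, and bounded the higher LS values by packing radii. On finite graphs, Deidda, Burger, Putti and Tudisco \cite{DBPT} showed that limits of $p$-eigenpairs can form a strictly smaller class than the stationary points of the $\Lp^\infty$ quotient.

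Results on the full spectrum for $n\geq2$ and $p\neq2$ are recent. As recalled in \cite{FPS}, it had not even been excluded that $\Sigma_p\supset[\lambda_{2,p},\infty)$. Fern\'andez Bonder, Pinasco and Salort \cite{FPS} exclude this for $p$ close to $2$ on convex and $\Cs^{1,\alpha}$ domains. Under a nondegeneracy assumption they also prove that the spectrum below a given level is finite for such $p$. Eigenvalues which are not LS values were found by Bobkov \cite{Bob} in rectangles for $p>2$ close to $2$. Fern\'andez Bonder and Pinasco \cite{FP} found them for every $p\neq2$, in domains constructed for a given compact range of exponents. We know of no earlier result which, for large $p$, excludes an interval above $\lambda_{2,p}$ from the spectrum of a square, a triangle or a disc.

\subsection{Functions, Measures, and Transport Plans}\label{sec:tools}

Functions on $\Omega$ are extended by zero. We write $\lip_0(\Omega)$ for the Lipschitz functions on $\R^n$ that vanish outside $\Omega$, and $\lip(u)$ for the Lipschitz constant. The following compactness argument goes back to \cite{JLM}.

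\begin{lemma}\label{lem:compact}
Let $p_k\to\infty$ and $u_k\in\Wp^{1,p_k}_0(\Omega)$ with $\norm{u_k}_{\Lp^{p_k}}=1$ and $R^{p_k}(u_k)\to\lambda<\infty$. Then a subsequence converges uniformly to some $u\in\lip_0(\Omega)$ with $\norm{u}_\infty=1$ and $\lip(u)\leq\lambda$. In particular, $\lambda\geq1/r_\Omega$.
\end{lemma}
\begin{proof}
H\"older's inequality gives $\limsup_k\norm{\nabla u_k}_{\Lp^q}\leq\lambda|\Omega|^{1/q}$ for all $q<\infty$. By Morrey's embedding a subsequence converges uniformly. The limit obeys the same bounds, so $\lip(u)\leq\lambda$. Finally, $\norm{u_k-u}_{\Lp^{p_k}}\to0$ and $\norm{u}_{\Lp^{p_k}}\to\norm{u}_\infty$.
\end{proof}

A compactly supported finite measure $\pi\geq0$ on $\R^n\times\R^n$ defines a vector measure $\sigma_\pi$ by
\begin{align}\label{eq:flow}
 \int\psi\cdot\mathrm{d}\sigma_\pi:=\int\!\!\int_0^1\psi\big(y+t(x-y)\big)\cdot(x-y)\dd t\dd\pi(x,y).
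\end{align}
Every flow of minimal mass is of this form; see \cite[Theorems 4.6 and 4.13]{San}, applied in a large closed ball.

\begin{proposition}[Minimal flows]\label{prop:beckmann}
Let $\sigma$ be a compactly supported finite vector measure on $\R^n$ such that $g:=-\div\sigma$ is a finite measure. Suppose that $\sigma$ has the least mass among all such vector measures with this divergence. Then $\sigma=\sigma_\pi$ for a measure $\pi\geq0$ with marginals $g^+$ and $g^-$, and $\int|x-y|\dd\pi=|\sigma|(\R^n)$.
\end{proposition}

We also use three classical forms of Sard's theorem.

\begin{proposition}[Critical values]\label{prop:sard}
Let $L$ be a real function on an open subset of a Euclidean space. Its set of critical values has Hausdorff dimension zero if $L$ is $\Cs^\infty$ \cite[3.4.3]{Fed}, and is countable if $L$ is real analytic \cite{SS}. If $L$ is a polynomial with coefficients in a field $\mathbb K\subset\R$, this set is finite and its elements are algebraic over $\mathbb K$, by the semialgebraic Sard theorem and quantifier elimination \cite{BCR}.
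\end{proposition}

\subsection{Signed Packings and Stresses}\label{sec:packings}

\begin{definition}[Signed packing]
A \emph{signed packing of radius $r>0$} is a pair of compact sets $A_+,A_-\subset\{d_\Omega\geq r\}$, not both empty, such that $|x-y|\geq2r$ for all $x\in A_+$ and $y\in A_-$. The points of $A:=A_+\cup A_-$ are its \emph{centers}. An ordered pair $(x,y)$ is a \emph{contact} if
\begin{itemize}
 \item $x$ and $y$ are centers of opposite sign and $|x-y|=2r$, or
 \item one of them is a center, the other lies on $\partial\Omega$, and $|x-y|=r$.
\end{itemize}
\end{definition}

Balls of the same sign may overlap, so $A$ can be infinite. This is the main difficulty of the paper.

\begin{definition}[Stress]\label{def:stress}
A \emph{stress} is a nonzero finite measure $\gamma\geq0$ on the compact set of contacts which is invariant under $(x,y)\mapsto(y,x)$ and satisfies
\begin{align}\label{eq:balance}
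 \int X(x)\cdot(y-x)\dd\gamma(x,y)=0
\end{align}
for every bounded Borel vector field $X$ that vanishes outside $\Omega$. The \emph{neighbors} of a center $x$ are the points of $\calN(x):=\{y\st(x,y)\in\supp\gamma\}$. A \emph{stressed packing} is a signed packing with a stress for which every center has a neighbor.
\end{definition}

\begin{lemma}\label{lem:basic}
In a stressed packing, let $x,x'$ be centers of the same sign, as is automatic when $|x-x'|<2r$. Let $y\in\calN(x)$ and $y'\in\calN(x')$. Then
\begin{gather}
 x\in\conv\calN(x),\label{eq:hull}\\
 2(y-x)\cdot(x'-x)\leq|x'-x|^2,\label{eq:nearest}\\
 (x'-x)\cdot(y'-y)\geq0.\label{eq:monotone}
\end{gather}
\end{lemma}
\begin{proof}
If \eqref{eq:hull} fails, there is a vector $v$ with $v\cdot(y-x)>0$ for all $y\in\calN(x)$. By compactness, this inequality holds for all pairs in $\supp\gamma$ whose first entry lies in a small ball $B$ around $x$. Then $X=v\mathbf 1_B$ contradicts \eqref{eq:balance}. The packing conditions give $|y-x'|\geq|y-x|$, which is \eqref{eq:nearest}. They also give $|y'-x|\geq|y'-x'|$. Adding the squares of these two inequalities yields \eqref{eq:monotone}.
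\end{proof}

\section{Structure of the Limit Spectrum}\label{sec:main}

\subsection{Main Results}

We call $\Omega\subset\R^2$ \emph{piecewise smooth} if it is a bounded Lipschitz domain whose boundary consists of finitely many compact embedded regular $\Cs^\infty$ arcs that meet only at their endpoints. These endpoints are the \emph{corners}. The domain is \emph{piecewise analytic} if the arcs are real analytic, including at their endpoints, and a \emph{polygon} if they are segments.

A \emph{double normal} is an open segment in $\Omega$ with both endpoints on $\partial\Omega$, such that each endpoint lies on the boundary of an open disc in $\Omega$ centered on the segment. The following theorem is proved at the end of Section~\ref{sec:finite}.

\begin{theorem}[Limit spectrum of planar domains]\label{thm:main}
Let $\Omega\subset\R^2$ be piecewise smooth.
\begin{enumerate}
 \item[(i)] The closed set $\Sigma_\infty$ has Hausdorff dimension zero.
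 \item[(ii)] If $\Omega$ is piecewise analytic, then $\Sigma_\infty$ is countable.
 \item[(iii)] If $\Omega$ is a polygon, every element of $\Sigma_\infty$ is algebraic over the field generated by the coordinates of the corners. Every accumulation point of $\Sigma_\infty$ has the form $2N/L$, where $N\geq1$ is an integer and $L$ is one of the finitely many lengths of double normals.
\end{enumerate}
\end{theorem}

A convex polygon without parallel sides has no double normal. For such polygons, and in particular for all triangles, $\Sigma_\infty$ therefore has finitely many points in each bounded interval. For the unit square, $\Sigma_\infty$ consists of algebraic numbers and can accumulate only at even integers.

\begin{corollary}[Spectral gaps]\label{cor:gaps}
Let $\Omega\subset\R^2$ be piecewise smooth. Every nonempty open interval contains a nonempty open subinterval which is disjoint from $\Sigma_p$ for all large $p$. For every $T<\infty$, the Lebesgue measure of $\Sigma_p\cap[0,T]$ tends to zero as $p\to\infty$.
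\end{corollary}
\begin{proof}
By \eqref{eq:limit}, a compact set disjoint from $\Sigma_\infty$ is disjoint from $\Sigma_p$ for all large $p$. Since $\Sigma_\infty$ is a closed null set, such compact sets include a subinterval of any given interval, and subsets of $[0,T]$ of measure arbitrarily close to $T$.
\end{proof}

The link between eigenvalues and packings holds in every dimension and needs no boundary regularity. We write $\pi^\top$ for the image of $\pi$ under $(x,y)\mapsto(y,x)$.

\begin{theorem}[Stationarity of limit calibrations]\label{thm:stress}
Let $\Omega\subset\R^n$ be a bounded domain. Let $u_k$ solve \eqref{eq:p} with $p_k\to\infty$, $\lambda_k\to\lambda<\infty$ and $\norm{\nabla u_k}_{\Lp^{p_k}}=1$, and put $r:=1/\lambda$. Along a subsequence, $u_k$ converges uniformly to a solution $u$ of \eqref{eq:infty}, and $|\nabla u_k|^{p_k-2}\nabla u_k$ converges weakly$^*$ to a calibration $\sigma$ of $u$. Moreover, there are a signed packing of radius $r$ with $A_\pm\subset\{u=\pm r\}$ and a finite measure $\pi\geq0$ on its contacts such that:
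\begin{enumerate}
 \item[(i)] $\sigma=\sigma_\pi$ and $\int|x-y|\dd\pi=1$.
 \item[(ii)] With $\gamma:=|x-y|^{-1}(\pi+\pi^\top)$, the packing is a stressed packing.
 \item[(iii)] For every bounded Borel map $\Psi:\overline\Omega\to\R^n$ which is the identity on $\partial\Omega$,
 \[
  \int|\Psi(x)-\Psi(y)|\dd\pi\geq\int|x-y|\dd\pi.
 \]
\end{enumerate}
In particular, for each $\lambda\in\Sigma_\infty$ there is a stressed packing of radius $1/\lambda$.
\end{theorem}

Optimality in transport compares plans with the same marginals. In (iii) the sources and sinks are allowed to move as well.

\begin{example}[Ground states of a simplex]
Let $\Omega$ be a simplex with incenter $a$, whose inscribed ball touches the facets $F_i$ at the points $z_i$. Every plan $\pi=r_\Omega^{-1}\sum_it_i\delta_{(a,z_i)}$ with $t_i\geq0$ and $\sum_it_i=1$ gives a calibration of any positive minimizer of the $\Lp^\infty$ quotient. Property (ii) requires $\sum_it_i(z_i-a)=0$. Up to a factor, the only linear relation between the outer unit normals has the areas $|F_i|$ as coefficients, so $t_i=|F_i|/\sum_j|F_j|$. Hence the normalized fluxes of the positive first eigenfunctions converge to this particular calibration, without passing to a subsequence.
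\end{example}

\begin{remark}[Relation to previous results]
That $p$-Laplacian fluxes converge to optimal transport flows is due to Evans and Gangbo \cite{EG} and, for first eigenfunctions, to Champion, De Pascale and Jimenez \cite{CDJ}; see also \cite{EY,DU} for $p$-harmonic functions and maps. The new part of Theorem~\ref{thm:stress} is the equilibrium at the endpoints of the rays. We obtain it by passing inner variations to a singular limit, as is done for phase transitions in \cite{HT}. Stresses are a standard tool for finite packings of hard spheres \cite{Con}, and they describe the critical radii of hard sphere configuration spaces \cite{BBK}. For a single ball, a stress exists exactly at the critical points of $d_\Omega$, whose critical values were studied by Ferry \cite{Fer} and Fu \cite{Fu}. In all these packing problems the number of balls is fixed, whereas here it has no a priori bound.
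\end{remark}

\subsection{Stationarity of Limit Calibrations}

\begin{lemma}[Inner variations]\label{lem:inner}
If $u$ solves \eqref{eq:p} with $p\geq2$ and $X\in\Cs_c^\infty(\Omega,\R^n)$, then
\begin{align}\label{eq:inner}
 \int|\nabla u|^{p-2}\nabla u\cdot DX\,\nabla u\dd x=\frac1p\int\big(|\nabla u|^p-\lambda^p|u|^p\big)\div X\dd x.
\end{align}
\end{lemma}
\begin{proof}
This identity is well known, and the following argument needs no regularity of $u$. With $f:=\lambda^p|u|^{p-2}u$, the function $u$ minimizes the convex functional $v\mapsto\frac1p\int|\nabla v|^p-\int fv$ on $\Wp^{1,p}_0(\Omega)$. Insert $v=u\circ(\mathrm{id}+tX)^{-1}$ and differentiate at $t=0$. After a change of variables, the first term has derivative
\[
 \frac1p\int|\nabla u|^p\div X-\int|\nabla u|^{p-2}\nabla u\cdot DX\,\nabla u.
\]
The derivative of $\int fv$ is $-\int f\,\nabla u\cdot X=\frac{\lambda^p}{p}\int|u|^p\div X$.
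\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stress}]
We write $p=p_k$, $\sigma_k:=|\nabla u_k|^{p-2}\nabla u_k$ and $f_k:=\lambda_k^p|u_k|^{p-2}u_k$.

\emph{Step 1: The packing.} By Lemma~\ref{lem:compact} we may assume that $u_k\to u$ uniformly, with $\lip(u)\leq1$ and $\norm{u}_\infty=r$. We have
\[
 \norm{\sigma_k}_{\Lp^1}\leq|\Omega|^{1/p},\qquad\norm{f_k}_{\Lp^1}\leq\lambda_k|\Omega|^{1/p},\qquad\int u_kf_k\dd x=1.
\]
Along a subsequence, $\sigma_k$ and $f_k$ converge weakly$^*$ to measures $\sigma$ and $f$ on $\overline\Omega$ with $|\sigma|(\overline\Omega)\leq1$, $|f|(\overline\Omega)\leq1/r$ and $\int u\dd f=1$. Since $|u|\leq r$, it follows that $A_\pm:=\supp f^\pm\subset\{u=\pm r\}$. These sets form a signed packing of radius $r$, because $u$ is $1$-Lipschitz and vanishes outside $\Omega$.

\emph{Step 2: The divergence in $\R^n$.} Testing \eqref{eq:p} with the truncation of $u_k$ at the levels $\pm\delta$ gives $\int_{\{|u_k|<\delta\}}|\nabla u_k|^p\leq\delta\norm{f_k}_{\Lp^1}$. Now test with $\varphi\min(|u_k|/\delta,1)$, where $\varphi\in\Cs_c^\infty(\R^n)$, and let $\delta\to0$. Since $\sigma_k=0$ a.e.\ on $\{u_k=0\}$, we obtain
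\[
 \Big|\int\sigma_k\cdot\nabla\varphi\dd x\Big|\leq2\norm{f_k}_{\Lp^1}\norm{\varphi}_\infty.
\]
Hence $g:=-\div\sigma$ is a finite measure on $\R^n$. It is the sum of $f$ and a measure on $\partial\Omega$, so $\int u\dd g=1$.

\emph{Step 3: The plan.} Mollifying $u$ shows that every compactly supported vector measure $\sigma'$ with $-\div\sigma'=g$ satisfies $1=\int u\dd g\leq\lip(u)|\sigma'|(\R^n)$. Therefore $\lip(u)=1$, $|\sigma|(\R^n)=1$, and $\sigma$ has minimal mass. The same argument gives $\int v\dd f\leq\lip(v)$ for all $v\in\lip_0(\Omega)$. Thus $f\in\lambda\Phi(u)\cap\partial J^\infty(u)$, and $\sigma$ is a calibration.

Let $\pi$ be given by Proposition~\ref{prop:beckmann}, so that (i) holds. From
\[
 \int\big(u(x)-u(y)\big)\dd\pi=1=\int|x-y|\dd\pi
\]
we get $u(x)-u(y)=|x-y|$ for $\pi$-a.e.\ $(x,y)$. Almost every pair also satisfies $x\in A_+\cup\partial\Omega$, $y\in A_-\cup\partial\Omega$ and $x\neq y$, the last because $g^+\perp g^-$. So $\pi$ is concentrated on contacts. The first marginal of $\pi+\pi^\top$ is $|g|$, so every center has a neighbor.

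Write $\sigma=\xi|\sigma|$ with a Borel unit vector field $\xi$. Formula \eqref{eq:flow} holds for bounded Borel $\psi$. Taking $\psi=\xi$ and using $|\sigma|(\R^n)=\int|x-y|\dd\pi$, we find
\begin{align}\label{eq:xi}
 \xi\big(y+t(x-y)\big)=\frac{x-y}{|x-y|}\qquad\text{for }\mathrm{d}t\otimes\pi\text{-a.e.\ }(t,x,y).
\end{align}

\emph{Step 4: Equilibrium.} By lower semicontinuity, $\norm{\sigma_k}_{\Lp^1}\to1$. The functions $|\nabla u_k|^{p-1}-|\nabla u_k|^p$ are bounded above by $1/p$ and their integrals tend to zero, so they tend to zero in $\Lp^1$. Up to $o(1)$, the left side of \eqref{eq:inner} for $u_k$ is therefore $\int\xi_k\cdot DX\,\xi_k\,|\sigma_k|\dd x$, where $\xi_k=\sigma_k/|\sigma_k|$. As the masses converge, Reshetnyak's continuity theorem \cite[Theorem 2.39]{AFP} allows us to pass to the limit in this integral. The right side of \eqref{eq:inner} is at most $2\norm{\div X}_\infty/p$ in modulus. Using \eqref{eq:flow} with $\psi=(\xi\cdot DX\,\xi)\xi$ and \eqref{eq:xi}, we conclude that
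\begin{align}\label{eq:stationary}
 0=\int\xi\cdot DX\,\xi\dd|\sigma|=\int\frac{x-y}{|x-y|}\cdot\big(X(x)-X(y)\big)\dd\pi=\int X(x)\cdot(x-y)\dd\gamma.
\end{align}
The last integral pairs $X$ with a finite vector measure, which thus vanishes on $\Omega$. So the last two integrals vanish for all bounded Borel $X$ that are zero outside $\Omega$. This proves (ii). For (iii), apply this to $X=\Psi-\mathrm{id}$ and use $|\Psi(x)-\Psi(y)|\geq\frac{x-y}{|x-y|}\cdot(\Psi(x)-\Psi(y))$.
\end{proof}

\subsection{Finiteness of Stressed Packings in the Plane}\label{sec:finite}

In this subsection $\Omega\subset\R^2$ is piecewise smooth. We write $x=(x^{(1)},x^{(2)})$ and $x^\perp=(-x^{(2)},x^{(1)})$, so that $\det(x,y)=x^\perp\cdot y$.

Since $\Omega$ is Lipschitz, the point of tangency of two externally tangent open discs in $\Omega$ lies in $\Omega$. This has two consequences. A center has at most one neighbor in any given direction. Also, a straight row of $N$ consecutively tangent discs of radius $r$ in $\Omega$, whose two extreme points lie on $\partial\Omega$, spans a double normal of length $2Nr$.

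We define two sets of exceptional radii, in which $N$ runs over the positive integers:
\begin{align*}
 \calD&:=\Big\{\frac{L}{2N}\st L\text{ is the length of a double normal}\Big\},\\
 \calF&:=\Big\{\frac1{(2N+1)|\kappa_0|}\st\kappa_0\neq0\text{ is a critical value of the curvature on a boundary arc}\Big\}.
\end{align*}
Here the curvature is signed, and an endpoint of an arc counts as critical if the one-sided derivative vanishes there.

The next proposition is the key step. The idea is that infinitely many centers must accumulate along a straight row of discs. Unless this row is a double normal, the nearby rows fan out from a common center, and the torque about that center cannot be balanced.

\begin{proposition}[Finiteness]\label{prop:finite}
If $r\notin\calD\cup\calF$, every stressed packing of radius $r$ has finitely many centers.
\end{proposition}
\begin{proof}
\emph{Step 1: Contacts are orthogonal to directions of accumulation.} Let $x_k\to c$ be centers with $x_k\neq c$ and $(x_k-c)/|x_k-c|\to t$, and let $y_k\in\calN(x_k)$ converge to $y$. Then $y\in\calN(c)$, and we claim that
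\begin{align}\label{eq:orthogonal}
 (y-c)\cdot t=0.
\end{align}
Indeed, \eqref{eq:nearest} gives $2(y-c)\cdot(x_k-c)\leq|x_k-c|^2$ and $2(y_k-x_k)\cdot(c-x_k)\leq|x_k-c|^2$. Divide both by $|x_k-c|$ and pass to the limit.

Suppose that $A$ is infinite. Then such a sequence $x_k$ exists, and we rotate coordinates so that $t=e_2$. Call a center $c$ \emph{approached} if there are centers $x_k\to c$, $x_k\neq c$, with $(x_k-c)/|x_k-c|\to e_2$.

Let $c$ be approached. By \eqref{eq:orthogonal}, and by \eqref{eq:hull} at $x_k$, the center $c$ has neighbors $c^+$ and $c^-$ in the directions $e_1$ and $-e_1$. Then \eqref{eq:nearest} gives $|(x-c)^{(1)}|\leq|x-c|^2/(2r)$ for $x\in A\cap B_r(c)$. Put
\[
 U(c):=\{x\in A\cap B_r(c)\st x^{(2)}>c^{(2)}\}.
\]
It follows that
\begin{align}\label{eq:cusp}
 |x-c|\leq2(x-c)^{(2)}\qquad\text{for }x\in U(c),
\end{align}
and that every sequence in $U(c)$ tending to $c$ has limit direction $e_2$. Hence, by \eqref{eq:orthogonal} and \eqref{eq:hull}, for $x\in U(c)$ close to $c$ the set $\calN(x)$ splits into two nonempty parts $\calN^\pm(x)$, which shrink to $c^\pm$ as $x\to c$.

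\emph{Step 2: Propagation.} Let $c$ be approached and suppose that $c^+$ is a center. We claim that, for $x\in U(c)$ close to $c$,
\begin{align}\label{eq:propagate}
 \calN^+(x)\subset U(c^+)\ \text{ if $c^+$ is approached},\qquad\calN^+(x)=\{c^+\}\ \text{ otherwise}.
\end{align}
The same holds for $c^-$. To see this, let $x_k\to c$ in $U(c)$ and $y_k\in\calN^+(x_k)\setminus\{c^+\}$. Apply \eqref{eq:orthogonal} to the centers $y_k$ and their neighbors $x_k$. It shows that every limit direction of $y_k-c^+$ is $\pm e_2$, and by \eqref{eq:monotone} it is $e_2$. Thus $c^+$ is approached and $y_k\in U(c^+)$ for large $k$. On the other hand, if $c^+$ is approached, then \eqref{eq:nearest} gives $(x-c^+)\cdot e_2\leq0$ for all $x\in\calN(c^+)$. In that case $c^+$ is not a neighbor of any point of $U(c)$. This proves \eqref{eq:propagate}.

\emph{Step 3: The row and its ends.} Start at an approached center and follow horizontal neighbors in both directions. As $\Omega$ is bounded, we obtain points $c_0,\dots,c_{N+1}$ on a horizontal line, ordered from left to right, such that $c_1,\dots,c_N$ are approached centers and $c_i^\pm=c_{i\pm1}$. Each of $c_0$ and $c_{N+1}$ is a boundary point or a center which is not approached.

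Since $r\notin\calD$, they are not both boundary points. After a reflection in a vertical line, if necessary, and a translation, we may assume that $c_0=0$ is a center. Put $R:=|c_{N+1}|$.

Let $x\in U(c_N)$ be close to $c_N$ and let $y\in\calN^+(x)$. By \eqref{eq:propagate}, a path of $N$ contacts of length $2r$ leads from $x$ to $0$. Also $|y-x|=|c_{N+1}-c_N|$, since contacts have only two possible lengths. Hence
\begin{align}\label{eq:short}
 |y|\leq|x|+|y-x|\leq R.
\end{align}
If $y=c_{N+1}$, equality would hold and $x$ would lie on the horizontal axis, which is false. So $y\neq c_{N+1}$. By \eqref{eq:propagate}, $c_{N+1}$ must then be a boundary point, and $R=(2N+1)r$.

\emph{Step 4: The torque from the boundary has a sign.} We claim that
\begin{align}\label{eq:torque}
 \det(x,y)>0\qquad\text{for }y\in\calN^+(x)\text{ and }x\in U(c_N)\text{ close to }c_N.
\end{align}
Otherwise it fails along a sequence $x_k\to c_N$, $y_k=z(s_k)$ with $0<s_k\to0$, where $z:[0,s_0]\to\partial\Omega$ is a smooth piece of boundary, parametrized by arc length, with $z(0)=c_{N+1}$. The unit vectors $\nu_k:=(y_k-x_k)/r$ tend to $e_1$. They are orthogonal to $z'(s_k)$, because $y_k$ is a nearest boundary point to $x_k$. So $z'(0)=\pm e_2$, and \eqref{eq:monotone} gives $z'(0)=e_2$. Consequently $z'(s_k)=\nu_k^\perp$ for large $k$. With $q(s):=|z(s)|^2/2$ we get
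\[
 \det(x_k,y_k)=-r\,\nu_k^\perp\cdot y_k=-r\,q'(s_k).
\]
Writing $z''=\kappa\,(z')^\perp$, we compute
\[
 q'(0)=0,\qquad q''(0)=1-R\kappa(0),\qquad q'''(0)=-R\kappa'(0).
\]
Since $r\notin\calF$, the last two numbers do not both vanish. Thus $q'$ has a strict sign on some interval $(0,\bar s)$. By \eqref{eq:short} we have $q(s_k)\leq q(0)$, so this sign is negative. Hence $\det(x_k,y_k)>0$ for large $k$, a contradiction.

\emph{Step 5: Contradiction to equilibrium.} Let $U:=U(c_1)\cup\dots\cup U(c_N)$ and
\[
 W:=\{x\in U\st x^{(2)}\leq\tau x^{(1)}\}.
\]
By \eqref{eq:cusp} we can fix $\tau>0$ so small that \eqref{eq:propagate} and \eqref{eq:torque} apply to the points of $W$. The choice $X(x)=\mathbf 1_W(x)\,x^\perp$ in \eqref{eq:balance} gives
\[
 \int\mathbf 1_W(x)\det(x,y)\dd\gamma(x,y)=0.
\]
The pairs $(x,y)\in\supp\gamma$ with $x\in W$ are of four kinds:
\begin{itemize}
 \item $y\in W$. Their total contribution is zero, since $\gamma$ is symmetric.
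 \item $y=0$. Here $\det(x,y)=0$.
 \item $y\in U\setminus W$. Here $\det(x,y)>0$, since $x^{(1)},y^{(1)}>0$ and $y^{(2)}/y^{(1)}>\tau\geq x^{(2)}/x^{(1)}$.
 \item $x\in U(c_N)$ and $y\in\calN^+(x)\subset\partial\Omega$. Here $\det(x,y)>0$ by \eqref{eq:torque}.
\end{itemize}
The pairs of the last kind with $x^{(2)}<\tau x^{(1)}$ form a nonempty relatively open subset of $\supp\gamma$, so they have positive measure. The integral is therefore positive, a contradiction.
\end{proof}

For polygons the number of centers is even bounded locally uniformly in the radius.

\begin{proposition}[Uniform bound in polygons]\label{prop:polygon}
Let $\Omega$ be a polygon and let $r>0$, $r\notin\calD$. There is $m<\infty$ such that every stressed packing whose radius is sufficiently close to $r$ has at most $m$ centers.
\end{proposition}
\begin{proof}
Suppose that there are stressed packings with radii $r_k\to r$ and sets of centers $A^k$, possibly infinite, with $\#A^k\to\infty$. Below, $k$ is large, constants do not depend on $k$, and $o(1)$ refers to $k\to\infty$.

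\emph{Step 1: Many almost straight paths.} Call $x\in A^k$ \emph{$\eps$-inner} if there are $x',x''\in A^k\cap B_\eps(x)\setminus\{x\}$ which form an angle of at least $\pi-\eps$ at $x$. The number of centers that are not $\eps$-inner is at most some $b(\eps)\geq1$ independent of $k$. Indeed, cover $\Omega$ by finitely many sets of diameter less than $\eps$. In each set, order these centers lexicographically, and color each increasing pair by an angular sector of width less than $\eps$ that contains its direction. The middle point of a monochromatic triple would be $\eps$-inner, so Ramsey's theorem gives the bound.

Choose $\eps_k\to0$ so slowly that $\#A^k/b(\eps_k)^2\to\infty$, and say \emph{inner} for $\eps_k$-inner. By \eqref{eq:nearest}, the directions from an inner center to its neighbors lie within $o(1)$ of two opposite unit vectors. By \eqref{eq:hull}, both occur. Starting at an inner center, we can thus follow neighbors in both directions, turning by $o(1)$ at each step, until we reach $\partial\Omega$ or a center that is not inner. As $\Omega$ is bounded, the number of steps is bounded.

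For large $k$ no such path has both ends on $\partial\Omega$, since a limit of such paths would give $r\in\calD$. We orient each path $x_0,\dots,x_{N+1}$ so that $x_0$ is a center. There are at least $c\,\#A^k$ distinct paths. Sort them by $N$, by $x_0$, and by the center, corner or open side at which they end. There are $O(b(\eps_k)^2)$ classes, so the size of the largest class tends to infinity.

\emph{Step 2: Disjoint paths.} For $i=1,\dots,N$ in turn, pass to a subfamily of this class in which the points $x_i$ are all equal or pairwise distinct. This can be done while keeping at least the square root of the number of paths. The second alternative occurs for some $i$, because within a class $x_1,\dots,x_N$ determine the path. Keep only a maximal block of consecutive such indices and the two adjacent points.

After relabeling we have $M$ paths $x_0^j,\dots,x_{N+1}^j$, $j=1,\dots,M$, where $M$ is finite and tends to infinity with $k$. They start at a common center. For each $1\leq i\leq N$ the points $x_i^j$ are pairwise distinct inner centers. Either (a) the paths end at a common point, or (b) they end perpendicularly on a common side.

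Choose coordinates with $x_0^j=0$ such that $e_1$ points to the common endpoint in case (a), and is the outer normal of the side in case (b). Write $x_{i+1}^j-x_i^j=\ell_iv_i^j$ with $\ell_i\in\{r_k,2r_k\}$ and unit vectors $v_i^j=e_1+o(1)$. Let $s_i^j$ and $h_i^j$ be the second coordinates of $v_i^j$ and $x_i^j$.

For $1\leq i\leq N$ and $j\neq j'$, the vector $x_i^{j'}-x_i^j$ has length $o(1)$. By \eqref{eq:nearest}, applied to the two path neighbors of $x_i^j$, its direction is $\pm e_2+o(1)$. By \eqref{eq:monotone} the sign does not depend on $i$. So we can number the paths such that $h_i^j$ is strictly increasing in $j$ for all $1\leq i\leq N$.

\emph{Step 3: All paths are equally bent.} The first coordinate of $x^j_{N+1}$ does not depend on $j$. Hence neither does the number $\delta\geq0$ given by
\[
 \delta^2:=\sum_{i=0}^N\ell_i\Big(1-\sqrt{1-(s_i^j)^2}\Big).
\]
It satisfies
\begin{align}\label{eq:bent}
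 C^{-1}\delta\leq\max_i|s_i^j|\leq C\delta\qquad\text{for all }j,
\end{align}
and $\delta>0$ because the paths are distinct. In particular $|h_i^j|\leq C\delta$. By monotonicity in $j$, there is $1<j<M$ with
\begin{align}\label{eq:eta}
 \eta:=\max_{1\leq i\leq N}\big(h_i^{j+1}-h_i^{j-1}\big)\leq C\delta/M.
\end{align}
For this $j$ we have $s_i^{j\pm1}=s_i^j+O(\eta)$ for $0\leq i\leq N$. In case (b), note that $s_N=0$ for every path.

\emph{Step 4: A squeezed path is straight.} Let $x=x_i^j$ with $1\leq i\leq N$, and let $v=e_1+o(1)$ be the unit direction from $x$ to any neighbor on its right. Let $t=e_2+o(1)$ be the direction of $x_i^{j+1}-x$. Applying \eqref{eq:nearest} at $x$ and at $x_i^{j+1}$ gives $v\cdot t\leq C\eta$ and $-v_i^{j+1}\cdot t\leq C\eta$. The vector $v-v_i^{j+1}$ is orthogonal to $v+v_i^{j+1}=2e_1+o(1)$, so
\[
 (1+o(1))\big(v^{(2)}-s_i^{j+1}\big)=(v-v_i^{j+1})\cdot t\leq C\eta.
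\]
The path $j-1$ gives the corresponding lower bound. Thus $v^{(2)}=s_i^j+O(\eta)$, and so $v=v_i^j+O(\eta)$. In the same way, every direction from $x$ to a neighbor on its left equals $-v_{i-1}^j+O(\eta)$.

By \eqref{eq:hull}, a convex combination of the unit vectors $v_i^j$ and $-v_{i-1}^j$ is $O(\eta)$. Its weights must be $\frac12+O(\eta)$, and hence $s_i^j-s_{i-1}^j=O(\eta)$. We have $\sum_i\ell_is_i^j=0$ in case (a) and $s_N^j=0$ in case (b). In both cases $s_i^j=O(\eta)$ for all $i$. Now \eqref{eq:bent} and \eqref{eq:eta} give $\delta\leq C\delta/M$, which is false for large $k$.
\end{proof}

It remains to treat packings with a given number of centers. Let $\calS_m$ be the set of radii of stressed packings with at most $m$ centers.

\begin{proposition}[Radii of finite stressed packings]\label{prop:radii}
The sets $\calS_m$, $\calD$ and $\calF$ have Hausdorff dimension zero. They are countable if $\Omega$ is piecewise analytic. If $\Omega$ is a polygon, then $\calF=\emptyset$, while $\calS_m$ and the set of lengths of double normals are finite and consist of numbers algebraic over the field generated by the coordinates of the corners.
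\end{proposition}
\begin{proof}
Consider a stressed packing of radius $r$ with at most $m$ centers. For each center $a$, Carath\'eodory's theorem lets us replace the restriction of $\gamma$ to $\{a\}\times\partial\Omega$ by a measure on at most three contacts with the same mass and barycenter. We obtain a list of at most $m^2+3m$ unordered contacts $\{x_\alpha,y_\alpha\}$, of lengths $k_\alpha r$ with $k_\alpha\in\{1,2\}$. They carry weights $\gamma_\alpha\geq0$, not all zero, which are in equilibrium at each center.

Let the variable $\zeta$ collect the positions of the centers and, for each contact with a boundary point other than a corner, the parameter of that point on its arc. Corners stay fixed, and sides of polygons are parametrized affinely by $[0,1]$. For $\omega$ in the hyperplane $\sum_\alpha\omega_\alpha=1$ put
\[
 \mathcal L(\zeta,\omega):=\sum_\alpha\omega_\alpha k_\alpha^{-2}\,|x_\alpha(\zeta)-y_\alpha(\zeta)|^2.
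\]
The given packing, with $\omega_\alpha$ proportional to $k_\alpha^2\gamma_\alpha$, is a critical point of $\mathcal L$. The derivatives with respect to the centers vanish by equilibrium. Those with respect to the boundary parameters vanish because the contacts are normal to the arcs. Those with respect to $\omega$ vanish because all the numbers $k_\alpha^{-2}|x_\alpha-y_\alpha|^2$ equal $r^2$. The critical value is $r^2$, and for given $m$ there are only finitely many functions $\mathcal L$.

Each end of a double normal is a corner or meets an arc orthogonally. So its squared length is the squared distance of two corners, or a critical value of the squared distance between a corner and an arc or between two arcs. The set $\calF$ is defined through critical values of the curvature. All claims now follow from Proposition~\ref{prop:sard}, since countable unions and locally Lipschitz images preserve both countability and dimension zero.
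\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\lambda\in\Sigma_\infty$. By Theorem~\ref{thm:stress} there is a stressed packing of radius $1/\lambda$. Proposition~\ref{prop:finite} gives
\[
 1/\lambda\in\calD\cup\calF\cup\bigcup_{m\geq1}\calS_m.
\]
Proposition~\ref{prop:radii} now yields (i), (ii) and the algebraicity in (iii). If $\Omega$ is a polygon and $1/\lambda\notin\calD$, then by Proposition~\ref{prop:polygon} all radii of stressed packings near $1/\lambda$ lie in one finite set $\calS_m$. Hence $\lambda$ is an isolated point of the closed set $\Sigma_\infty$.
\end{proof}

\section{Role of Jammed Packings}\label{sec:jammed}

So far we have used packings to exclude eigenvalues. We now use them to produce eigenvalues. Here $\Omega\subset\R^n$ is again any bounded domain.

Consider a signed packing of radius $r$ with centers $a_1,\dots,a_m$ and signs $\epsilon_i\in\{\pm1\}$. Assume that near each $a_i$ with $d_\Omega(a_i)=r$, the function $d_\Omega$ is the minimum of finitely many $\Cs^2$ functions which equal $r$ at $a_i$. In a convex polytope these are the distances to the hyperplanes of the facets that the ball touches.

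For $b=(b_1,\dots,b_m)$ near $a=(a_1,\dots,a_m)$, let $\ell(b)=(\ell_\alpha(b))_\alpha$ list these functions, evaluated at $b_i$, and the distances $|b_i-b_j|$ for the unordered pairs of centers in contact. For $s\in\R^m$ put $k_\alpha(s):=s_i$ in the first case and $k_\alpha(s):=s_i+s_j$ in the second.

\begin{definition}
The packing is \emph{regularly jammed} if $d_\Omega$ has the local form above, the differential $D\ell(a)$ is injective, and its range is $\omega^\perp$ for a vector $\omega$ with strictly positive entries. It is \emph{saturated} if, for both choices of sign,
\[
 \{x\st d_\Omega(x)\geq r,\ \dist(x,A_\mp)\geq2r\}=A_\pm.
\]
\end{definition}

The vector $\omega$ is a stress which is positive on all contacts and unique up to a factor. Saturation means that no further ball of either sign can be added.

\begin{theorem}[Eigenvalues from packings]\label{thm:converse}
If $\Omega$ has a regularly jammed and saturated signed packing of radius $r$ with $2\leq m<\infty$ centers, then $\dist(1/r,\Sigma_p)\to0$ as $p\to\infty$.
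\end{theorem}
\begin{proof}
Put $\lambda:=1/r$. We link a family of functions, parametrized by the heights of their peaks, with the set of functions whose peaks have equal height.

\emph{Step 1: Lower bounds.} There is $0<\eta<r$ such that the balls $K_i:=\overline B_\eta(a_i)$ are disjoint, the local description of $d_\Omega$ holds on them, and
\begin{align}\label{eq:rigid}
 b\in K_1\times\dots\times K_m\ \text{ and }\ \ell_\alpha(b)\geq\ell_\alpha(a)\text{ for all }\alpha\quad\Longrightarrow\quad b=a.
\end{align}
Otherwise a limit $v\neq0$ of normalized displacements would satisfy $D\ell(a)v\geq0$ entrywise. Since $\omega\cdot D\ell(a)v=0$, this gives $D\ell(a)v=0$, contradicting injectivity.

For $u\in\Cs_0(\Omega)$ define
\[
 M_i(u):=\max_{K_i}\epsilon_iu,\qquad M_0(u):=\max_\pm\max\{\pm u(x)\st x\in\overline\Omega,\ \dist(x,A_\pm)\geq\eta\}.
\]
These functionals are continuous, and $\norm{u}_\infty=\max_{0\leq i\leq m}M_i(u)$. Let $Z$ be the set of $u\neq0$ with $M_1(u)=\dots=M_m(u)\geq M_0(u)$. Let $Z_0\subset Z$ be the subset on which the last inequality is an equality.

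Suppose that $u\in Z$, $\norm{u}_\infty=r$ and $\lip(u)\leq1$. The points $b_i\in K_i$ at which $M_i(u)$ is attained form a signed packing of radius $r$, so $b=a$ by \eqref{eq:rigid}. As there is at least one contact, $\lip(u)=1$. Saturation gives $\{u=\pm r\}=A_\pm$, so $u\notin Z_0$. With Lemma~\ref{lem:compact} we conclude that
\begin{align}\label{eq:lower}
 \liminf_{p\to\infty}\ \inf_{Z\cap\Wp_0^{1,p}}R^p\geq\lambda,\qquad\liminf_{p\to\infty}\ \inf_{Z_0\cap\Wp_0^{1,p}}R^p>\lambda.
\end{align}

\emph{Step 2: Packings with unequal radii.} Write $\sum_\alpha\omega_\alpha k_\alpha(s)=\mu\cdot s$. Every center has a contact, by injectivity of $D\ell(a)$, so all $\mu_i$ are positive. On the hyperplane $H:=\mu^\perp$ we therefore have $\max_is_i\geq2c|s|$ for some $c>0$. For $s\in H$ the equation $D\ell(a)v=k(s)$ has a unique solution $v(s)$, which is linear in $s$. Set
\[
 b(s):=a+v(s),\qquad\rho_i(s):=r+s_i-C|s|^2.
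\]
If $C$ is large and $s$ lies in a small closed ball $B\subset H$ around $0$, Taylor's formula gives $\ell_\alpha(b(s))\geq k_\alpha(\rho(s))$. Hence the open balls $B_{\rho_i(s)}(b_i(s))$ lie in $\Omega$, and those of opposite sign are disjoint. The function
\[
 u_s:=\max_{\epsilon_i=1}\big(\rho_i(s)-|\cdot-b_i(s)|\big)_+-\max_{\epsilon_i=-1}\big(\rho_i(s)-|\cdot-b_i(s)|\big)_+,
\]
where an empty maximum is zero, is $1$-Lipschitz. It depends continuously on $s$ in $\Wp_0^{1,p}(\Omega)$. After shrinking $B$ we have, for $s\in B$ and $1\leq i\leq m$,
\[
 M_i(u_s)=\rho_i(s)>M_0(u_s),\qquad\norm{u_s}_\infty\geq r+c|s|.
\]
The Lipschitz bound implies $R^p(u_s)\leq1/\norm{u_s}_\infty+o(1)$ as $p\to\infty$, uniformly on $B$. Together with \eqref{eq:lower}, this shows that for every small $\eps>0$ and all large $p>n$,
\begin{equation}\label{eq:levels}
 \begin{aligned}
 R^p(u_s)&\leq\lambda+\eps\ \text{ for }s\in B,&\qquad R^p(u_s)&\leq\lambda-\eps\ \text{ for }s\in\partial B,\\
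 R^p&>\lambda+\eps\ \text{ on }Z_0,& R^p&>\lambda-\eps\ \text{ on }Z.
 \end{aligned}
\end{equation}

\emph{Step 3: Degree argument.} Suppose that $\Sigma_p\cap[\lambda-\eps,\lambda+\eps]=\emptyset$ for such a $p$. The quotient $R^p$ satisfies the Palais--Smale condition on $\{\norm{u}_{\Lp^p}=1\}\subset\Wp^{1,p}_0(\Omega)$. By the deformation lemma (see \cite{PAO} for both facts), there is a homotopy $(\phi_t)_{t\in[0,1]}$ of this set such that $\phi_0=\mathrm{id}$, $R^p\circ\phi_t\leq R^p$, and $\phi_1$ maps $\{R^p\leq\lambda+\eps\}$ into $\{R^p\leq\lambda-\eps\}$. Put $w_{t,s}:=\phi_t(u_s/\norm{u_s}_{\Lp^p})$ and
\begin{align*}
 O&:=\{(t,s)\in[0,1]\times(B\setminus\partial B)\st M_1(w_{t,s})>M_0(w_{t,s})\},\\
 G(t,s)&:=\big(M_i(w_{t,s})-M_1(w_{t,s})\big)_{i=2}^m.
\end{align*}
Since $p>n$, the set $O$ is relatively open and $G$ is continuous. At a zero of $G$ in $\overline O$ we have $w_{t,s}\in Z$. By \eqref{eq:levels}, $s\notin\partial B$ and $w_{t,s}\notin Z_0$, so the zero lies in $O$. Hence the Brouwer degree of $G(t,\cdot)$ on the slice $O_t$ does not depend on $t$.

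For $t=1$ there are no zeros, again by \eqref{eq:levels}. For $t=0$ the slice is $B\setminus\partial B$, and $G(0,s)$ is a positive multiple of $(s_i-s_1)_{i=2}^m$. The latter is a linear isomorphism from $H$ to $\R^{m-1}$, so the degree is $\pm1$. This contradiction shows that $\dist(\lambda,\Sigma_p)\leq\eps$ for all large $p$.
\end{proof}

\section{Application to the Square}\label{sec:square}

In the square, the necessary condition of Theorem~\ref{thm:stress} and the sufficient condition of Theorem~\ref{thm:converse} give the same values between the first eigenvalue and the first accumulation point.

\begin{theorem}[Spectrum of the square]\label{thm:square}
Let $\Omega=(0,1)^2$.
\begin{enumerate}
 \item[(i)] For all coprime integers $k,l\geq1$, the distance from $2+2kl/\sqrt{k^2+l^2}$ to $\Sigma_p$ tends to zero as $p\to\infty$.
 \item[(ii)] As $p\to\infty$, the sets $\Sigma_p\cap[0,4]$ converge in the Hausdorff distance to
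 \[
  \Big\{2+\frac{2k}{\sqrt{k^2+1}}\st k=0,1,2,\dots\Big\}\cup\{4\}.
 \]
\end{enumerate}
\end{theorem}
\begin{proof}
For $r=1/\lambda$, rescale lengths by the factor $1/(2r)$. Centers of opposite sign then have distance at least $1$, and the admissible centers form a square $Q=[0,w]^2$ with $\lambda=2+2w$. The boundary contacts of a center point along the outer normals of the sides of $Q$ on which it lies.

\emph{Proof of (i).} Let $w=kl/\sqrt{k^2+l^2}$. Divide $Q$ into $kl$ rectangles of size $(w/k)\times(w/l)$. Their diagonals have length $1$. As centers take the grid points $(iw/k,jw/l)$ with $i\equiv j\pmod2$, with sign $(-1)^i$. Centers of opposite sign differ by odd amounts in both indices, so this is a signed packing. Its contacts between centers consist of one diagonal in each rectangle. A point of a rectangle has distance less than $1$ from a given vertex unless it is the opposite vertex. Hence the packing is saturated.

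Since $k$ or $l$ is odd, there are $m=(k+1)(l+1)/2$ centers. There are $kl$ contacts between centers, $k+1$ contacts with the horizontal sides and $l+1$ with the vertical sides. The total is $2m+1$. As $k$ and $l$ are coprime, the $kl$ diagonals form a single billiard path from one corner of $Q$ to another.

A vector $\omega$ is orthogonal to the range of $D\ell(a)$ exactly when the forces $\omega_\alpha$ balance at every center. This holds if and only if $\omega$ is constant along the billiard path and the boundary forces cancel the resulting outward forces. So these vectors form a line, spanned by a vector with positive entries. The rank of $D\ell(a)$ is therefore $2m$, and the packing is regularly jammed. Theorem~\ref{thm:converse} gives (i).

\emph{Proof of (ii).} The value $2$ is the limit of $\lambda_{1,p}$ \cite{JLM}. The values with $k\geq1$ are limits by (i) with $l=1$, and they increase to $4$. By Theorem~\ref{thm:stress}, it remains to show that a stressed packing with $0<w<1$ can exist only if $w=k/\sqrt{k^2+1}$ for some integer $k\geq1$.

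Call two centers \emph{partners} if they are neighbors. By \eqref{eq:hull}, zero is a convex combination of the unit vectors from a center to its partners and the outer normals at that center. The normals alone cannot balance, so every center has a partner. A center in the interior of $Q$ would see two partners at an angle of at least $2\pi/3$. Their distance would be at least $\sqrt3>\operatorname{diam}Q$. So all centers lie on $\partial Q$. Moreover, the following holds, along with its analogue for vertical sides:
\begin{quote}
($*$) A center $a$ in an open horizontal side has a partner $b$ with $b^{(1)}\geq a^{(1)}$, and one with $b^{(1)}\leq a^{(1)}$.
\end{quote}
Otherwise a vanishing convex combination could involve only the normal.

Next, partners cannot lie in two adjacent open sides. Suppose that $a=(s,0)$ and $b=(0,t)$ are partners, with $0<s,t<w$ and $s^2+t^2=1$. By ($*$), $a$ has a partner $b'$ such that the unit vector $b'-a$ has nonnegative entries. The coordinates of $b'$ thus add up to at least $1+s$. The vector $(1,1)-b'$ has positive entries, so its length is at most $1-s$. Likewise, $b$ has a partner $a'$ such that $(1,1)-a'$ has positive entries and length at most $1-t$. These two vectors have a positive scalar product, so
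\[
 |a'-b'|^2\leq(1-s)^2+(1-t)^2=3-2(s+t)<1.
\]
This is impossible, since $a'$ and $b'$ have opposite signs.

As $w<1$, partners cannot lie on a common side either. Hence any two partners lie on opposite closed sides. Take one such pair, say on the horizontal sides. Their first coordinates differ by $h:=\sqrt{1-w^2}$. If the right one is not a corner of $Q$, then by ($*$) it has a partner on the opposite side, further to the right by $h$. We continue in this way to the right and to the left until we reach corners. This gives $w=kh$ for an integer $k\geq1$, that is, $w=k/\sqrt{k^2+1}$.
\end{proof}

Thus the accumulation points allowed in Theorem~\ref{thm:main}(iii) can occur. The theorem also gives non-LS eigenvalues in one fixed convex domain for all large $p$, which complements \cite{Bob,FPS,FP}.

\begin{corollary}[Many non-LS eigenvalues]
In the unit square, the number of points of $\Sigma_p\cap[0,4]$ tends to infinity as $p\to\infty$. For large $p$, at most four of them are LS values.
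\end{corollary}
\begin{proof}
The first claim follows from Theorem~\ref{thm:square}(ii). Let $P:=\{3/8,5/8\}^2$. For $p>2$, evaluation on $P$ is an odd continuous map into $\R^4$. So every set of genus at least five contains a function that vanishes on $P$. Every point of $\overline\Omega$ has distance less than $1/4$ from $P\cup\partial\Omega$. Hence $\lip(u)>4\norm{u}_\infty$ for every nonzero $u\in\lip_0(\Omega)$ that vanishes on $P$. Lemma~\ref{lem:compact} now gives $\liminf_{p\to\infty}\lambda_{5,p}>4$.
\end{proof}

\section{Summary and Outlook}\label{sec:outlook}

We have shown that limits of $p$-Laplacian eigenfunctions satisfy an equilibrium condition which the $\Lp^\infty$ eigenvalue problem \eqref{eq:infty} does not impose. In piecewise smooth planar domains this condition reduces a half-line of possible eigenvalues to a set of dimension zero. Together with a partial converse, it determines the limit spectrum of the unit square up to its first accumulation point. Three questions remain open.

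First, we do not know whether Theorem~\ref{thm:main} holds for $n\geq3$. Theorems~\ref{thm:stress} and~\ref{thm:converse} hold in all dimensions. However, \eqref{eq:orthogonal} then confines the contacts only to a hyperplane, so centers need not accumulate along straight rows.

Second, there is a gap between our necessary and our sufficient condition. It would be desirable to decide which stressed packings come from eigenfunctions, and whether every point of $\Sigma_\infty$ is a limit along all $p\to\infty$.

Third, our arguments rely on compactness and give no rate. A quantitative form of \eqref{eq:stationary} could give explicit exponents beyond which the gaps of Corollary~\ref{cor:gaps} are open.

\begin{thebibliography}{99}

\bibitem{AFP} L.~Ambrosio, N.~Fusco, D.~Pallara, \emph{Functions of Bounded Variation and Free Discontinuity Problems}, Oxford University Press, 2000.

\bibitem{BBK} Y.~Baryshnikov, P.~Bubenik, M.~Kahle, Min-type Morse theory for configuration spaces of hard spheres, \emph{Int. Math. Res. Not.} (2014), 2577--2592.

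\bibitem{Bob} V.~Bobkov, Non-Ljusternik--Schnirelman eigenvalues of the pure $p$-Laplacian exist, arXiv:2604.01138.

\bibitem{BCR} J.~Bochnak, M.~Coste, M.-F.~Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{BK} L.~Bungert, Y.~Korolev, Eigenvalue problems in $\mathrm L^\infty$: optimality conditions, duality, and relations with optimal transport, arXiv:2107.12117.

\bibitem{CDJ} T.~Champion, L.~De Pascale, C.~Jimenez, The $\infty$-eigenvalue problem and a problem of optimal transportation, \emph{Commun. Appl. Anal.} 13 (2009), 547--565.

\bibitem{Con} R.~Connelly, Rigid circle and sphere packings. Part I: Finite packings, \emph{Structural Topology} 14 (1988), 43--60.

\bibitem{DU} G.~Daskalopoulos, K.~Uhlenbeck, Transverse measures and best Lipschitz and least gradient maps, \emph{J. Differential Geom.} 127 (2024).

\bibitem{DBPT} P.~Deidda, M.~Burger, M.~Putti, F.~Tudisco, The graph $\infty$-Laplacian eigenvalue problem, arXiv:2410.19666.

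\bibitem{EG} L.~C.~Evans, W.~Gangbo, Differential equations methods for the Monge--Kantorovich mass transfer problem, \emph{Mem. Amer. Math. Soc.} 137 (1999), no.~653.

\bibitem{EY} L.~C.~Evans, Y.~Yu, Various properties of solutions of the infinity-Laplacian equation, \emph{Comm. Partial Differential Equations} 30 (2005), 1401--1428.

\bibitem{Fed} H.~Federer, \emph{Geometric Measure Theory}, Springer, 1969.

\bibitem{FP} J.~Fern\'andez Bonder, J.~P.~Pinasco, Non-Ljusternik--Schnirelmann eigenvalues of the Dirichlet $p$-Laplacian for every $p\neq2$, arXiv:2612.42839.

\bibitem{FPS} J.~Fern\'andez Bonder, J.~P.~Pinasco, A.~Salort, On the spectrum of the Dirichlet $p$-Laplacian, arXiv:2612.42823.

\bibitem{Fer} S.~Ferry, When $\epsilon$-boundaries are manifolds, \emph{Fund. Math.} 90 (1976), 199--210.

\bibitem{Fu} J.~H.~G.~Fu, Tubular neighborhoods in Euclidean spaces, \emph{Duke Math. J.} 52 (1985), 1025--1046.

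\bibitem{HT} J.~E.~Hutchinson, Y.~Tonegawa, Convergence of phase interfaces in the van der Waals--Cahn--Hilliard theory, \emph{Calc. Var. Partial Differential Equations} 10 (2000), 49--84.

\bibitem{JL} P.~Juutinen, P.~Lindqvist, On the higher eigenvalues for the $\infty$-eigenvalue problem, \emph{Calc. Var. Partial Differential Equations} 23 (2005), 169--192.

\bibitem{JLM} P.~Juutinen, P.~Lindqvist, J.~J.~Manfredi, The $\infty$-eigenvalue problem, \emph{Arch. Ration. Mech. Anal.} 148 (1999), 89--105.

\bibitem{Lin} P.~Lindqvist, A nonlinear eigenvalue problem, in: \emph{Topics in Mathematical Analysis}, World Scientific, 2008, 175--203.

\bibitem{PAO} K.~Perera, R.~P.~Agarwal, D.~O'Regan, \emph{Morse Theoretic Aspects of $p$-Laplacian Type Operators}, American Mathematical Society, 2010.

\bibitem{San} F.~Santambrogio, \emph{Optimal Transport for Applied Mathematicians}, Birkh\"auser, 2015.

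\bibitem{SS} J.~Sou\v cek, V.~Sou\v cek, Morse--Sard theorem for real-analytic functions, \emph{Comment. Math. Univ. Carolinae} 13 (1972), 45--51.

\end{thebibliography}

\end{document}
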